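# Exact Recovery of Positive Point-like Heat Sources from a Linear Number of Temperature Readings

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $s$ positive point sources in a compact region of $\mathbb R^d$, observed through point values of their thermal field at a single time. We prove that a number of readings linear in $s$ singles out every such configuration among all nonnegative measures on the region, without any separation. Hence TV-minimization under a positivity constraint recovers the sources exactly and stably. This holds for almost every sensor layout at all sufficiently late times, or at any given time once the layout is contracted enough. In the plane, the least number of sensors for which almost every layout has this property is exactly $4s+\lfloor(1+\sqrt{8s+1})/2\rfloor$. In dimension $d\ge3$ it lies between $(2^d-o(1))s$ and $(2^d+2d)s$. At a given time and without contraction, $O(s\log s)$ uniformly random sensors give exact recovery with high probability, in every fixed dimension.**

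***Index Terms*—Infinite-dimensional compressed sensing, Super-resolution without separation, Thermal source localization, Sample complexity.**

## I. Introduction

How many thermometers does a convex program need to locate $s$ heat sources? In [1], Flinth and Hashemi proposed TV-minimization for this task and proved approximate recovery from samples on a uniform planar grid. For sources of equal strength, their theorem requires of the order of $s^2$ samples. They left open whether this can be improved, a linear dependence being the natural target. We first review the neighbouring results.

For well-separated sources, exact recovery by TV-minimization goes back to [2]. For suitable random measurements, a number linear in $s$ up to logarithms is then enough [3].

For positive sources on a line, no separation is needed. By the theory of Chebyshev systems [4], $2s+1$ Gaussian samples determine the sources among all nonnegative measures [5], [6]. The extensions to the plane [7] and to higher dimensions [8] use tensor grids with of the order of $s^d$ samples. Geometrically, one is asking for a neighborly embedding of the source region. The embeddings of [9] have dimension quadratic in $s$, and use measurement functions designed for the purpose.

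Smaller counts are known when the competitors are also assumed to be sparse. In the plane, $O(s\log s)$ Fourier coefficients suffice [10], and an analytic model with $n$ parameters is identified by $2n+1$ random samples [11]. Complete time traces at $ds+1$ sensors identify $s$ heat sources [12]. Identifiability among $s$-sparse measures does not make a convex program succeed, since such a program searches an infinite-dimensional cone.

In this work, we prove that linearly many point readings, all taken at one time, do make the convex program succeed. The reason is that at late times the difference of two competing fields, suitably normalized, approaches a polynomial. Its degree can be as large as $2s$, but positivity confines it to a set of dimension $O(s)$. In the plane we compute this dimension exactly.

The idea of shrinking a configuration to a point and counting local limits comes from the construction of $k$-regular maps in [13], where all measures involved are sparse. The planar count uses the signature formula of [14], [15] and the dimension formula of [16], [17]. Our lower bound in higher dimensions uses the cubature rules of [18], and the analysis of random sensors ends with the symmetrization argument of [19]. The results are stated in Section II and proved in Section III.

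## II. Problem Formulation and Theoretical Guarantees

The solution of $\partial_tu=\Delta u$ on $\mathbb R^d$ with initial measure $\mu$ is the convolution of $\mu$ with
$$G(x,t)=(4\pi t)^{-d/2}e^{-|x|^2/4t}.$$
A *layout* $X=(x_1,\dots,x_m)\in(\mathbb R^d)^m$ and a time $t>0$ give the measurements
$$M\mu=\Big(\int G(x_j-p,t)\,d\mu(p)\Big)_{j=1}^m .$$
We make the following assumptions.

- The dimension is $d\ge2$. All sources and all competing measures are supported in a fixed compact set $\Omega\subset\mathbb R^d$ with nonempty interior.
- The ground truth is $\mu_0=\sum_{i=1}^sc_i\delta_{p_i}$ with $s\ge1$ and $c_i>0$. The points $p_i\in\Omega$ are arbitrary and may coincide.

We call $(X,t)$ *$s$-exact* if every such $\mu_0$ is the only nonnegative measure on $\Omega$ with measurements $b=M\mu_0$. In that case $\mu_0$ is the unique solution of
$$\min\|\mu\|_{TV}\quad\text{subject to}\quad M\mu=b,\ \mu\ge0. \tag{$\mathcal P_+$}$$
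If the total heat is known, as under the normalization $\sum c_i=1$ of [1], one may instead minimize over signed measures with $\mu(\Omega)=1$. Indeed, $\|\mu\|_{TV}\ge\mu(\Omega)$, with equality only for $\mu\ge0$. We make no claim about the program with neither constraint. For noisy data we use
$$\min\|M\mu-b\|_2\quad\text{subject to}\quad\|\mu\|_{TV}\le\rho,\ \mu\ge0. \tag{$\mathcal P_+^\rho$}$$

Uniform grids cannot be $s$-exact with linearly many sensors. Suppose a grid has $n\le2s$ points per side. On a segment parallel to an axis, its measurement functions span at most $n$ dimensions. They therefore annihilate a nonzero signed measure on $n+1$ points, and up to sign this measure has at most $s$ negative atoms. So a grid needs at least $(2s+1)^d$ sensors. Generic layouts behave very differently.

Let $\nu_s=\lfloor(1+\sqrt{8s+1})/2\rfloor$, the largest integer $\nu$ with $\binom\nu2\le s$. Put
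$$m_2(s)=4s+\nu_s,\qquad m_d(s)=(2^d+2d)s\quad(d\ge3).$$

**Theorem 1 (Main Result).** *Let $m\ge m_d(s)$. For every layout $X$ outside a proper algebraic subset of $(\mathbb R^d)^m$, there is $t_0=t_0(X,s,\Omega)$ such that $(X,t)$ is $s$-exact for all $t\ge t_0$.*

*For such $t$ there is also a constant $C$, independent of $\mu_0$, with the following property. If $\|b-M\mu_0\|_2\le\epsilon$ and $\rho\ge\|\mu_0\|_{TV}$, then every minimizer $\mu_*$ of $(\mathcal P_+^\rho)$ satisfies*
$$\int\operatorname{dist}(p,\operatorname{supp}\mu_0)^{2s}\,d\mu_*(p)\le C\epsilon, \tag{1}$$
*and every source with $c_i>C\epsilon$ satisfies*
$$\operatorname{dist}(p_i,\operatorname{supp}\mu_*)\le C(\epsilon/c_i)^{1/(2s)}. \tag{2}$$

*The same conclusions hold at an arbitrary time $t>0$ for the contracted layout $(x_0+\delta x_j)_j$, where $x_0\in\mathbb R^d$ is arbitrary and $0<\delta\le t/t_0$.*

Thus, at any prescribed time, $m_d(s)$ thermometers placed suitably in any prescribed open set recover all configurations of $s$ sources. The planar values $m_2(s)=6,10,15,19,\dots$ cannot be lowered in Theorem 1.

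**Theorem 2 (Sharpness).** *Assume one of the following:*

*(a) $d=2$ and $m<m_2(s)$;*

*(b) $m<\binom{2n+d}{d}$ for some $n\ge1$ with $\binom{n+d-1}{d}\le s$.*

*Then there are a nonempty open set of layouts and a time $t_1$ such that no layout in this set is $s$-exact at any time $t\ge t_1$.*

For fixed $d$ and $s\to\infty$, case (b) allows $m=(2^d-o(1))s$. Theorem 2 concerns guarantees for almost every layout, and does not exclude that particular layouts manage with fewer sensors.

Our proof does not quantify $t_0$. At the price of one logarithm, whatever the dimension, neither a late time nor a contraction is needed.

**Theorem 3 (Random Sensors).** *Fix $t>0$. There is $C=C(d,t,\Omega)$ with the following property. If $m\ge Cs\log(2s)$ and the sensors are independent and uniform in $[-1,1]^d$, then $(X,t)$ is $s$-exact with probability at least $1-e^{-m}$.*

## III. Proofs

We write $\Pi_n$ for the real polynomials of degree at most $n$, and $\mathfrak m$ for the ideal of polynomials vanishing at the origin. The closed ball of radius $r$ about the origin is $B_r$. Standard facts on semialgebraic sets and their dimensions can be found in [20].

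### A. Reduction to Laplace transforms

Let $\mathcal C(r)$ be the set of nonzero finite signed measures on $B_r$ that are nonnegative outside some set $S\subset B_r$ of $s$ points. For $\sigma\in\mathcal C(r)$, put
$$F_\sigma(x)=\int e^{x\cdot y}\,d\sigma(y),\qquad [\sigma]=\max_{0\le i\le2s}\ \max_{|\theta|=1}\Big|\int(\theta\cdot y)^i\,d\sigma(y)\Big| .$$

Up to a positive factor independent of $p$, the kernel $G(x_0+\delta x-p,t)$ equals $w(p)e^{\delta x\cdot p/2t}$, where $w(p)=e^{-|p-x_0|^2/4t}$. The uncontracted layout is the case $x_0=0$, $\delta=1$. Given a nonnegative $\mu\ne\mu_0$, let $\sigma$ be the image of $w\cdot(\mu-\mu_0)$ under $p\mapsto\delta p/2t$. Then
$$\sigma\in\mathcal C(r),\qquad r=\frac{\delta}{2t}\max_{p\in\Omega}|p|, \tag{3}$$
and the entries of $M(\mu-\mu_0)$ are fixed positive multiples of the numbers $F_\sigma(x_j)$.

Conversely, suppose that some $\sigma\in\mathcal C(r)$ has $F_\sigma=0$ on $X$, and that $\Omega$ contains a ball of radius $2tr$. Translating $\sigma$ does not change the zeros of $F_\sigma$. Reversing the construction and taking the Jordan decomposition then shows that $(X,t)$ is not $s$-exact.

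**Lemma 1.** *Let $\sigma\in\mathcal C(r)$ and $|\alpha|=k$. Then $|\int y^\alpha d\sigma|\le[\sigma]$ if $k\le2s$, and*
$$\Big|\int y^\alpha\,d\sigma\Big|\le3^k\max(r^k,r^{k-2s})\,[\sigma]\qquad\text{if }k>2s.$$
*In particular, $[\sigma]>0$.*

*Proof.* A symmetric multilinear form on Euclidean space attains its norm on the diagonal [21]. It is therefore enough to treat $z^k$, where $z=\theta\cdot y$, $|\theta|=1$ and $k>2s$.

List the values of $z$ on $S$ twice each, as $z_1,\dots,z_{2s}$, and put $\pi_j=\prod_{l\le j}(z-z_l)$. Newton interpolation gives
$$z^k=\sum_{j<2s}\gamma_j\pi_j(z)+\gamma_{2s}(z)\pi_{2s}(z),\qquad|\gamma_j|\le\tbinom kj r^{k-j}\ \text{ on }[-r,r].$$
Since $\pi_{2s}$ is a square vanishing on $S$, the measure $\pi_{2s}\sigma$ is nonnegative. Hence
$$\Big|\int z^kd\sigma\Big|\le\sum_{j\le2s}\tbinom kjr^{k-j}\Big|\int\pi_j\,d\sigma\Big|\le[\sigma]\sum_{i\le j\le2s}\tbinom kj\tbinom ji r^{k-i},$$
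which gives the bound. If $[\sigma]=0$, all moments vanish, and then $\sigma=0$. ∎

### B. The limit polynomials

For a polynomial $P$, define the functional $T_P(f)=(f(\partial)P)(0)$ on $\mathbb R[y]$.

For a set $S$ of $s$ points, $L_S=\{f\in\Pi_s:f|_S=0\}$ has codimension $s$ in $\Pi_s$. The closure of the family of all $L_S$ in the Grassmannian is compact and semialgebraic, of dimension at most $ds$. Let $\mathcal L$ consist of those members of this closure that contain all monomials of degree $s$. For $L\in\mathcal L$, the ideal $(L)$ contains $L+\mathfrak m^s$, so its codimension in $\mathbb R[y]$ is at most $s$. Define
$$\mathcal Y=\{P\in\Pi_{2s}\setminus\{0\}:\ \text{for some }L\in\mathcal L,\ T_P(f^2)\ge0\text{ for all }f\in(L)\}.$$
This is a cone. It is semialgebraic, because $T_P(f^2)$ depends only on $f$ modulo $\mathfrak m^{2s+1}$.

**Lemma 2.** *Let $r_n\to0$, $\sigma_n\in\mathcal C(r_n)$ and $[\sigma_n]=1$. Then a subsequence of $F_{\sigma_n}$ converges locally uniformly to some $P\in\mathcal Y$.*

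*Proof.* Pass to a subsequence along which the moments of order at most $2s$ converge. Their limits are not all zero. By Lemma 1, the rest of the Taylor series of $F_{\sigma_n}$ tends to zero locally uniformly. The limit is therefore a nonzero $P\in\Pi_{2s}$, and $T_P(f)=\lim\int f\,d\sigma_n$ for every polynomial $f$.

Let $S_n$ be the exceptional set of $\sigma_n$. We may assume $L_{S_n}\to L$. The space $L_{S_n}$ contains every product $\prod_{z\in S_n}(y_{i(z)}-z_{i(z)})$, where the coordinates $i(z)$ are arbitrary. As $S_n$ shrinks to the origin, it follows that $L\in\mathcal L$.

Each $f\in(L)$ is a limit of polynomials $f_n$ of bounded degree that vanish on $S_n$. Thus $T_P(f^2)=\lim\int f_n^2\,d\sigma_n\ge0$. ∎

**Lemma 3.** $\dim\mathcal Y\le(2^d+2d)s$.

*Proof.* Fix $L\in\mathcal L$, put $I=(L)$, and let $P\in\mathcal Y$ be associated with $L$. The form $T_P(fg)$ is positive semidefinite on $I$. Dividing by its null space gives a finite-dimensional Euclidean space. On this space, multiplication by $y_i$ is well defined, symmetric and nilpotent, and hence zero. Consequently,
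$$T_P=0\quad\text{on }\mathfrak mI^2. \tag{4}$$

We now bound the codimension of $\mathfrak mI^2$. Fix a monomial order. At most $s$ monomials lie outside the initial ideal $\operatorname{in}(I)$, which therefore has at most $ds$ minimal generators. Moreover, $y_iy^{2\gamma}\in\operatorname{in}(\mathfrak mI^2)$ whenever $y^\gamma\in\operatorname{in}(I)$.

So if $y^\alpha\notin\operatorname{in}(\mathfrak mI^2)$, then either $y^{\lfloor\alpha/2\rfloor}\notin\operatorname{in}(I)$, or $y^\alpha$ is the square of a minimal generator. There are at most $2^ds+ds$ such $\alpha$. By (4), the polynomials associated with $L$ lie in a linear space of at most this dimension. Adding $\dim\mathcal L\le ds$ completes the proof. ∎

### C. The dimension in the plane

For $d=2$ we use four classical facts. They concern proper ideals $J$ of finite codimension $k$ in the ring of convergent power series in two variables. The *order* of $J$ is the largest $\nu$ with $J\subset\mathfrak m^\nu$.

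- **(F1)** For a polynomial $P\ne0$, the ideal $J=\{f:f(\partial)P=0\}$ is generated by two elements. The form $T_P(ab)$ is nondegenerate modulo $J$ (Macaulay, Serre; see [22, Ch. 21]).
- **(F2)** Let $J=(f,g)$ be real, and let $T$ be a functional vanishing on $J$ such that $T(ab)$ is nondegenerate modulo $J$. Up to sign, the signature of this form is the local degree of $(f,g):(\mathbb R^2,0)\to(\mathbb R^2,0)$ [14], [15].
- **(F3)** The ideals of codimension $k$ and order $\nu$ form a family of dimension at most $k-\nu$ [16], [17]. More precisely, those with Hilbert function $(h_j)$ form a variety of dimension $k-\sum_{j\ge\nu}\delta_j(\delta_j+1)/2$. Here the integers $\delta_j=h_{j-1}-h_j\ge0$, $j\ge\nu$, sum to $\nu$.
- **(F4)** For $J=(f,g)$, the functionals vanishing on $J$ are the residues $h\mapsto\operatorname{Res}_0\frac{hu\,dy}{fg}$, with $u$ unique modulo $J$. The associated form is nondegenerate modulo $J$ exactly when $u(0)\ne0$. Under a small analytic deformation of $(f,g)$, the zeros near the origin have total multiplicity $k$, and the sum of their residues is analytic in the parameters. At a simple zero, the residue is $hu/\det D(f,g)$ [23, Ch. 5].

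**Lemma 4.** *If $d=2$, then $\dim\mathcal Y\le4s+\nu_s$.*

*Proof.* Let $P\in\mathcal Y$, and let $J=(f,g)$ be its ideal from (F1), with codimension $k$ and order $\nu$. We may assume that $f$ has order $\nu$. The intersection multiplicity of two curves is at least the product of their orders, so $k\ge\nu^2$.

After a rotation, Weierstrass preparation writes $f$ as a unit times a monic polynomial of degree $\nu$ in $y_2$. On the boundary of a small, sufficiently narrow rectangle about the origin, $f$ then has at most $2\nu$ zeros. The local degree of $(f,g)$ is therefore at most $\nu$ in absolute value.

The form $T_P(ab)$ is nonnegative on a subspace of codimension at most $s$, so it has at most $s$ negative eigenvalues. By (F2), it has at most $s+\nu$ positive ones. Hence
$$\nu^2\le k\le2s+\nu,$$
and in particular $\nu\le\nu_s$.

For a given $J$, the polynomials $P$ with $T_P|_J=0$ form a space of dimension $k$. By (F3), each of the finitely many pairs $(k,\nu)$ contributes a set of dimension at most $2k-\nu\le4s+\nu_s$. ∎

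### D. Proof of Theorem 1

Consider the pairs $(P,X)$ such that $P\in\mathcal Y$ has coefficient norm one and vanishes at all points of $X$. The zero set of a nonzero polynomial has dimension at most $d-1$. By Lemmas 3 and 4, these pairs form a semialgebraic set of dimension at most
$$m_d(s)-1+m(d-1)<md.$$
Its projection to $(\mathbb R^d)^m$ is contained in a proper algebraic subset. Fix $X$ outside that subset.

There are $r_0,c>0$ such that
$$\max_j|F_\sigma(x_j)|\ge c\,[\sigma]\qquad\text{for all }\sigma\in\mathcal C(r_0). \tag{5}$$
Otherwise Lemma 2 would produce a member of $\mathcal Y$ vanishing on $X$. Set $t_0=\max_{p\in\Omega}|p|/(2r_0)$. Exactness for $t/\delta\ge t_0$ now follows from (3), (5) and $[\sigma]>0$.

In the noisy case $\mu_0$ is feasible, so $\|M(\mu_*-\mu_0)\|_2\le2\epsilon$. By (5),
$$\Big|\int qw\,d(\mu_*-\mu_0)\Big|\le C'\epsilon \tag{6}$$
uniformly for $q$ in any fixed bounded subset of $\Pi_{2s}$. The weight $w$ is bounded below on $\Omega$. The choice $q=\prod_i|p-p_i|^2$ gives (1). The choice $q=1$ shows that $\mu_*\ne0$ if some $c_i>C\epsilon$.

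For (2), suppose that $\varrho=\operatorname{dist}(p_i,\operatorname{supp}\mu_*)>0$, and take
$$q(p)=(\varrho^2-|p-p_i|^2)\prod_{l:\,|p_l-p_i|\ge\varrho}|p-p_l|^2 .$$
This polynomial is nonpositive on $\operatorname{supp}\mu_*$ and nonnegative at all sources. Since $\varrho\le\operatorname{diam}\Omega$, we have $q(p_i)\ge c'\varrho^{2s}$ with $c'=c'(s,\Omega)>0$. Now (6) yields (2). ∎

### E. Proof of Theorem 2

Both cases rest on the following criterion.

**Lemma 5.** *Let $F_{r,\theta}(x)$ be real analytic in $(r,\theta,x)$, for $x\in\mathbb R^d$ and $(r,\theta)$ near $(0,\theta_0)$. Assume that:*

*(i) for $r>0$, it is the transform of a measure in $\mathcal C(Cr)$, with $C$ fixed;*

*(ii) each $P_\theta=F_{0,\theta}$ is a polynomial of degree at most $\deg P_{\theta_0}$, and $P_{\theta_0}$ is irreducible and changes sign;*

*(iii) the derivative of $\theta\mapsto P_\theta$ at $\theta_0$ has rank greater than $m$.*

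*Then the conclusion of Theorem 2 holds.*

*Proof.* A polynomial vanishing on the real zero set of $P_{\theta_0}$ is divisible by $P_{\theta_0}$ [20, Thm. 4.5.1]. If it also lies in the range of the derivative, it is a constant multiple of $P_{\theta_0}$, by the degree bound. So there are $m$ zeros of $P_{\theta_0}$ whose evaluation functionals are linearly independent on that range. Let $X_0$ be the layout they form.

By the implicit function theorem, for each $(r,X)$ near $(0,X_0)$ there is $\theta$ with $F_{r,\theta}=0$ on $X$. Apply the converse statement in Section III-A, with $r$ a small multiple of $1/t$. ∎

*Case (b).* We use the construction of [18]. Push forward two measures on $[-1,1]^d$ by the map whose components are the $d$ elementary symmetric polynomials. Lebesgue measure gives a measure $\lambda$, whose support has interior points. The $d$-fold product of the $n$-point Gauss–Legendre rule gives a measure $\lambda_0$ with $\binom{n+d-1}d\le s$ atoms. A member of $\Pi_{2n-1}$ pulls back to a polynomial of degree at most $2n-1$ in each variable. Hence $\lambda$ and $\lambda_0$ agree on $\Pi_{2n-1}$.

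For $q\in\Pi_{2n}$, put $\sigma_q=(1+q)\lambda-\lambda_0$. For small $q$, this measure lies in $\mathcal C(C)$ for a fixed $C$. The map sending $q$ to the Taylor polynomial of degree $2n$ of $F_{\sigma_q}$ is an affine bijection of $\Pi_{2n}$. It sends $0$ to a homogeneous polynomial $P_*$ of degree $2n$.

Let $P\in\Pi_{2n}$ have its part of degree $2n$ close to $P_*$. For small $r$, the polynomial $r^{2n}P(x/r)$ then corresponds to a small $q$, which depends polynomially on $(r,P)$. The family
$$F_{r,P}(x)=r^{-2n}F_{\sigma_q}(rx)$$
extends analytically to $r=0$, with $F_{0,P}=P$. Since $d\ge2$, irreducible polynomials are dense in $\Pi_{2n}$. The lower-order terms of $P$ are free, so we can choose the base point irreducible, of degree $2n$, and changing sign. Lemma 5 applies with $\theta=P$ and rank $\binom{2n+d}d$.

*Case (a).* Put $\nu=\nu_s\ge2$, $e=s-\binom\nu2$ and $k=\nu^2+2e=2s+\nu$. The parameter $\theta$ consists of a polynomial $u\in\Pi_k$ and univariate polynomials $\phi_1,\psi_1,\dots,\phi_\nu,\psi_\nu$ of degree at most $k$ that vanish at $0$. We impose
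$$\psi_1(z)-\phi_1(z)=z^{2e+1}\chi(z),\qquad\chi(0)>0,$$
$$\psi_1'(0)<\phi_2'(0)<\psi_2'(0)<\dots<\phi_\nu'(0)<\psi_\nu'(0),$$
where $\chi$ is a polynomial. These are $2e$ linear conditions together with open conditions. Let
$$f=\prod_i(y_2-\phi_i(y_1)),\qquad g=\prod_j(y_2-\psi_j(y_1)),\qquad J=(f,g).$$
Summing the contact orders of the branches shows that $J$ has codimension $\nu^2-1+(2e+1)=k$. The half-branches of $f$ and $g$ alternate around the origin, so the local degree is $\pm\nu$. We require $u(0)$ to have the sign of this degree, and define $P_\theta$ by
$$T_{P_\theta}(h)=\operatorname{Res}_0\frac{hu\,dy}{fg}.$$

*Verification of (iii).* Dots denote variations of the parameters. The variation $\dot\phi_i=z^a$, $a\ge1$, gives a variation $\dot f$ with initial form
$$-y_1^a\prod_{l\ne i}(y_2-\phi_l'(0)y_1).$$
As $i$ varies, these forms and the multiples of the initial form of $f$ span all forms of degree $\nu-1+a$. The same applies to $g$. Since $\mathfrak m^k\subset J$, unconstrained variations of the branches make $(\dot f,\dot g)$ range over $(\mathfrak m^\nu/J)^2$. With the $2e$ constraints, the map $\dot\theta\mapsto(\dot f,\dot g)\bmod J$ has rank at least
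$$2\Big(k-\tbinom{\nu+1}2\Big)-2e=k-\nu .$$

If $\dot P_\theta=0$, then differentiating $T_{P_\theta}(fh)=0$ gives $T_{P_\theta}(\dot fh)=0$ for all $h$. By (F4), $\dot f\in J$, and likewise $\dot g\in J$. So $\dot P_\theta$ determines $(\dot f,\dot g)$ modulo $J$. Variations of $u$ alone leave $f$ and $g$ fixed and supply $k$ further dimensions. At every $\theta$, the rank is thus at least $2k-\nu=m_2(s)$.

*Verification of (ii).* Choose $\theta$ for which $\deg P_\theta$ is maximal. This degree is at least two, since $k\ge4$. As $J\subset\mathfrak m^2$, every affine polynomial $\ell$ is represented in (F4) by some $u_\ell\in\Pi_k$. The form $T_\ell(ab)$ has rank at most two, so $u_\ell(0)=0$. Thus $P_\theta+\ell$ also belongs to our family.

For generic $\ell$ this polynomial is irreducible, by Bertini's theorem applied to the graph of $P_\theta$. For a nonempty open set of $\ell$ it changes sign. This provides $\theta_0$.

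*Verification of (i).* Deform $(f,g)$ to $(f_r,g_r)$ as follows. Keep $\phi_1$, and replace $\psi_1$ by
$$\phi_1(z)+\chi(z)\prod_{l=-e}^{e}(z-lr).$$
For $i\ge2$, replace $\phi_i$ and $\psi_i$ by $\phi_i+ra_i$ and $\psi_i+rb_i$, with fixed generic real numbers $a_i,b_i$.

For small $r>0$, the first branches of $f_r$ and $g_r$ meet in $2e+1$ real points near the origin. Every other pair consisting of a branch of $f_r$ and a branch of $g_r$ meets in one. After division by $r$, these $k$ points converge as $r\to0$. Their limits are distinct for generic $a_i,b_i$, uniformly for $\theta$ near $\theta_0$. By (F4), these points are all the nearby zeros of $(f_r,g_r)$, and they are simple.

Give each zero the weight $u/\det D(f_r,g_r)$. The signs of the weights sum to $\nu$, by invariance of the degree. So exactly $(k-\nu)/2=s$ weights are negative, and the resulting measure lies in $\mathcal C(Cr)$. By (F4), its transform extends analytically to $r=0$, with value $P_\theta$. Lemma 5 now applies. ∎

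### F. Proof of Theorem 3

Fix $R\ge1$ with $\Omega/2t\subset B_R$. Let $Q=[-1,1]^d$, with normalized Lebesgue measure. Constants $C$ depend only on $d$ and $R$. Exactness for one value of $s$ implies it for smaller values, so we may assume that $s$ is large in terms of $d$ and $R$. Put
$$N=s^2,\qquad\Lambda=s^{2d+6}.$$

Let $\sigma\in\mathcal C(R)$ have exceptional set $S$. Write $F=F_\sigma$, and let $F_N$ be its Taylor polynomial of degree $N$. We will enclose the zeros of $F$ in a small set described by $O(s\log s)$ parameters. The first step finds a level below which $F_N$ rarely falls.

**Lemma 6.** *There is $h>0$ such that:*

*(i) $|F-F_N|\le h/8$ on $Q$;*

*(ii) the set $\{x\in Q:|F_N(x)|<h\}$ has measure at most $1/s$;*

*(iii) at some $\bar x\in Q$, we have $|\partial^\alpha F(\bar x)|\le3h(\Lambda/2)^{|\alpha|}$ for all $\alpha$.*

*Proof.* A univariate polynomial $q$ of degree at most $N$ can satisfy $|q'|>\Lambda|q|/2$ only within distance $2N/\Lambda$ of one of its complex roots. Apply this to all $\partial^\alpha F_N$ along all lines parallel to the axes. We obtain a set $E\subset Q$, whose complement has measure at most $2d(N+1)^dN^2/\Lambda\le1/s$, such that
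$$|\partial^\alpha F_N|\le(\Lambda/2)^{|\alpha|}|F_N|\quad\text{on }E\text{, for all }\alpha. \tag{7}$$

By Lemma 1, $|\partial^\alpha F(0)|\le(3R)^{|\alpha|}[\sigma]$. Summing the tail of the Taylor series gives
$$|\partial^\alpha(F-F_N)|\le e^{6Rd}(6R)^{|\alpha|}2^{-N}[\sigma]\quad\text{on }Q. \tag{8}$$

For $x\in Q$, apply Lemma 1 to $e^{x\cdot y}\sigma\in\mathcal C(R)$, and expand $F$ about $x$ to estimate its derivatives at $0$. This gives
$$[\sigma]\le C^s\max_{|\beta|\le2s}|\partial^\beta F(x)|.$$
Since $N=s^2$, (8) allows us to replace $F$ by $F_N$ here, at the cost of a factor two. By (7), the number $h=\inf_E|F_N|$ satisfies $h\ge\Lambda^{-3s}[\sigma]>0$.

The right side of (8) is therefore at most $(6R)^{|\alpha|}h/8$. This proves (i), and (ii) holds by the choice of $h$. For (iii), take $\bar x\in E$ with $|F_N(\bar x)|\le2h$, and use (7) and (8). ∎

Next we turn (iii) into a bound on the positive part of $\sigma$. In $\ell^2(\mathbb N_0^d)$, with standard basis $(e_\alpha)$, define
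$$v(y)=\Big(\frac{y^\alpha}{\Lambda^{|\alpha|}\sqrt{\alpha!}}\Big)_\alpha .$$
Let $\mathsf P$ be the orthogonal projection onto the span of $v(S)$, and put
$$W(y)=\|(1-\mathsf P)v(y)\|^2.$$
As $W$ vanishes on $S$, the measure $W\sigma$ is nonnegative.

The operator $H=\int v(y)v(y)^{T}e^{\bar x\cdot y}\,d\sigma(y)$ has entries $\partial^{\alpha+\beta}F(\bar x)/(\Lambda^{|\alpha+\beta|}\sqrt{\alpha!\beta!})$. By (iii), their absolute values sum to at most $3\cdot4^dh$. Since $\operatorname{tr}((1-\mathsf P)H)=\int We^{\bar x\cdot y}d\sigma$, we conclude that
$$\int W\,d\sigma\le Ch. \tag{9}$$

The following trace estimate is a quantitative substitute for the codimension count in Lemma 3.

**Lemma 7.** *For every integer $K\ge2$, there is a subspace $V$ of dimension at most $2K^{d+1}s$ such that*
$$\operatorname{dist}\big(v(\sqrt K\,y),V\big)^2\le2W(y)^K\qquad\text{for all }y.$$

*Proof.* The formula
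$$Ue_\alpha=\sum_{\beta_1+\dots+\beta_K=\alpha}\Big(\frac{\alpha!}{K^{|\alpha|}\beta_1!\cdots\beta_K!}\Big)^{1/2}e_{\beta_1}\otimes\dots\otimes e_{\beta_K}$$
defines an isometry with $Uv(\sqrt Ky)=v(y)^{\otimes K}$. Let $\mathsf P_i$ denote $\mathsf P$ acting on the $i$-th factor. Then
$$\operatorname{tr}(U^*\mathsf P_iU)=\sum_\beta\mathsf P_{\beta\beta}\sum_{\alpha\ge\beta}\binom\alpha\beta K^{-|\beta|}(1-K^{-1})^{|\alpha-\beta|}=K^d\operatorname{tr}\mathsf P\le K^ds .$$

Put $A=U^*(1-\mathsf P)^{\otimes K}U$. The projections $\mathsf P_i$ commute, so
$$0\le1-A\le\sum_iU^*\mathsf P_iU .$$
The spectral subspace $V$ of $A$ for $[0,1/2)$ therefore has dimension at most $2K^{d+1}s$. For $z=v(\sqrt Ky)$, we obtain $\frac12\operatorname{dist}(z,V)^2\le\langle Az,z\rangle=W(y)^K$. ∎

**Lemma 8.** *There is a signed measure with at most $Cs\log s$ atoms whose transform $\widetilde F$ satisfies $|F_N-\widetilde F_N|\le h/8$ on $Q$.*

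*Proof.* Let $n_l=2^l\lceil s^{1/d}\rceil$, and let $l_*\le C\log s$ be the first index with $n_{l_*}\ge2d\Lambda^2$. Partition $B_R\setminus S$ into the pieces
$$\{W>\Lambda^{-n_0}\},\qquad\{\Lambda^{-2n_l}<W\le\Lambda^{-n_l}\}\quad(0\le l<l_*),\qquad\{W\le\Lambda^{-n_{l_*}}\}.$$
We claim that on each piece there are at most $Cs$ real continuous functions with the following property. For every $x\in\mathbb C^d$ with $\max_i|x_i|\le2$, some complex linear combination of them approximates $e^{x\cdot y}$ with pointwise error at most $CW(y)/\Lambda$.

Let $\exp_n$ be the exponential series truncated at degree $n$. Put $a=6d(2d+6)$ and $K=2a+4$. For $n\ge s^{1/d}$ and $y\in B_R$, the error of $\exp_n(x\cdot y)$ is at most $C(C/n)^n\le s^{-n/(2d)}$. Hence
$$|e^{x\cdot y}-\exp_{an_l}(x\cdot y)|\le\Lambda^{-3n_l}. \tag{10}$$
On the first piece, the monomials of degree at most $an_0$ therefore suffice, and there are at most $Cs$ of them.

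On the other pieces, we use the coordinates of the projection of $v(\sqrt Ky)$ onto the space $V$ of Lemma 7. We have $\exp_n(x\cdot y)=\sum_\alpha\gamma_\alpha v(\sqrt Ky)_\alpha$, where
$$\gamma_\alpha=\frac{x^\alpha(\Lambda/\sqrt K)^{|\alpha|}}{\sqrt{\alpha!}}\ \text{ for }|\alpha|\le n,\qquad\gamma_\alpha=0\ \text{ otherwise}.$$
Thus $\|\gamma\|\le\min(e^{2d}\Lambda^n,e^{2d\Lambda^2})$, where $n=\infty$ is allowed. Projecting onto $V$ causes an error of at most $\sqrt2\,\|\gamma\|W^{a+2}$.

On the middle piece with index $l$, take $n=an_l$. On the last piece, take $n=\infty$. In both cases $\|\gamma\|W^a\le C$, so the projection error is at most $CW^2\le CW/\Lambda$. Together with (10), this proves the claim.

By Richter's theorem [24], the integrals of $n$ functions against a nonnegative measure are reproduced by a nonnegative measure with at most $n$ atoms on the same set. Apply this on each piece, to the functions just constructed together with $W$, and leave $\sigma|_S$ unchanged. The new measure has at most $Cs\log s$ atoms. By (9), its transform satisfies
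$$|F-\widetilde F|\le C\Lambda^{-1}\int W\,d\sigma\le h/16$$
on the polydisc of radius two. By Cauchy's estimate, the homogeneous part of degree $j$ of $F-\widetilde F$ is at most $2^{-j}h/16$ on $Q$. Summing over $j\le N$ completes the proof. ∎

We can now finish the proof of Theorem 3. By Lemmas 6 and 8,
$$\{x\in Q:F=0\}\subset\{x\in Q:|\widetilde F_N|\le h/4\}\subset\{x\in Q:|F_N|<h\}.$$
Thus, for every $\sigma\in\mathcal C(R)$, the zeros of $F_\sigma$ in $Q$ lie in a set of measure at most $1/s$ of the form
$$\Big\{x\in Q:\Big|\sum_{i=1}^Dw_i\exp_N(x\cdot z_i)\Big|\le1\Big\},\qquad D=\lceil Cs\log s\rceil, \tag{11}$$
with $w_i\in\mathbb R$ and $z_i\in\mathbb R^d$. Let $\pi$ be the probability that some such set contains all $m$ sensors.

Draw $sm$ further independent uniform points. By Markov's inequality, with probability at least $\pi/2$ some set (11) contains all the sensors and at most $3m$ of the $(s+1)m$ points in total.

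Membership of a given point in (11) is a polynomial inequality of degree at most $2N+2$ in $\kappa=(d+1)D$ parameters. Warren's theorem [25] states that $n\ge\kappa$ polynomials of degree at most $\Delta$ in $\kappa$ variables have at most $(4e\Delta n/\kappa)^\kappa$ strict sign patterns. Equality cases can be removed by slightly shrinking the weights $w_i$. For $m\ge\kappa$, the sets (11) therefore cut out at most $(Cs^3m/\kappa)^\kappa$ subsets of the whole sample.

Given the unordered sample, the sensors form a uniformly random $m$-element subset of it. They lie in a prescribed subset of size at most $3m$ with probability at most $(3/s)^m$. For $m\ge8\kappa$ and large $s$, it follows that
$$\pi\le2\,(Cs^3m/\kappa)^\kappa(3/s)^m\le2\,(3e/\sqrt s)^m\le e^{-m}.$$
Outside this event, no $F_\sigma$ with $\sigma\in\mathcal C(R)$ vanishes on $X$. By Section III-A, $(X,t)$ is then $s$-exact. ∎

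## IV. Conclusion

For positive sources in a compact planar region, the quadratic number of samples needed for exact recovery on a uniform grid is caused by the grid. Almost every layout of $4s+\nu_s$ thermometers works at late times, or at any time after contraction, and no smaller number has this property. In every fixed dimension the corresponding number is linear in $s$.

Two questions remain open. One is to find good explicit bounds for $t_0$ and for the stability constant in Theorem 1. The other is whether the logarithm in Theorem 3 can be removed.

## References

[1] A. Flinth and A. Hashemi, "Approximate recovery of initial point-like and instantaneous sources from coarsely sampled thermal fields via infinite-dimensional compressed sensing," in *Proc. EUSIPCO*, 2018.

[2] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

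[3] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," *Found. Comput. Math.*, vol. 23, 2023.

[4] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

[5] G. Schiebinger, E. Robeva, and B. Recht, "Superresolution without separation," *Inf. Inference*, vol. 7, 2018.

[6] A. Eftekhari, J. Tanner, A. Thompson, B. Toader, and H. Tyagi, "Sparse non-negative super-resolution: simplified and stabilised," *Appl. Comput. Harmon. Anal.*, vol. 50, 2021.

[7] A. Eftekhari, T. Bendory, and G. Tang, "Stable super-resolution of images: theoretical study," *Inf. Inference*, vol. 10, 2021.

[8] B. Kurmanbek and E. Robeva, "Multivariate super-resolution without separation," *Inf. Inference*, vol. 12, 2023.

[9] G. Kalai and A. Wigderson, "Neighborly embeddings of manifolds," *Discrete Comput. Geom.*, vol. 40, 2008.

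[10] B. Diederichs, M. N. Kolountzakis, and E. Papageorgiou, "How many Fourier coefficients are needed?," *Monatsh. Math.*, vol. 200, 2023.

[11] G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria, "Analytic inverse problems with finitely many random measurements," *arXiv:2608.14324*, 2026.

[12] B. Jin and Z. Zhou, "On the unique identification of finitely many radial heat sources," *arXiv:2611.30686*, 2026.

[13] J. Buczyński, T. Januszkiewicz, J. Jelisiejew, and M. Michałek, "Constructions of $k$-regular maps using finite local schemes," *J. Eur. Math. Soc.*, vol. 21, 2019.

[14] D. Eisenbud and H. I. Levine, "An algebraic formula for the degree of a $C^\infty$ map germ," *Ann. of Math.*, vol. 106, 1977.

[15] G. N. Khimshiashvili, "On the local degree of a smooth map," *Soobshch. Akad. Nauk Gruzin. SSR*, vol. 85, 1977.

[16] J. Briançon, "Description de $\mathrm{Hilb}^n\,\mathbb C\{x,y\}$," *Invent. Math.*, vol. 41, 1977.

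[17] A. Iarrobino, "Punctual Hilbert schemes," *Mem. Amer. Math. Soc.*, no. 188, 1977.

[18] H. Berens, H. J. Schmid, and Y. Xu, "Multivariate Gaussian cubature formulae," *Arch. Math.*, vol. 64, 1995.

[19] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[21] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Math.*, vol. 7, 1938.

[22] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*, Springer, 1995.

[23] P. Griffiths and J. Harris, *Principles of Algebraic Geometry*, Wiley, 1978.

[24] H. Richter, "Parameterfreie Abschätzung und Realisierung von Erwartungswerten," *Bl. Dtsch. Ges. Versicherungsmath.*, vol. 3, 1957.

[25] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.
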